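\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{expl}[theorem]{Example}
\newtheorem{disc}[theorem]{Discussion}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\down}{{\downarrow}}

\numberwithin{equation}{section}

\begin{document}

\title{A sharp dynamic Sauer-Shelah-Perles lemma via isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Malliaris and Moran showed that a class of Littlestone dimension $d$ can be simulated on all trees of height $T$ by $\binom{T}{\leq d}$ algorithms. We determine how far this count can be improved. Let $N(T)$ be the least number of algorithms needed. Given one value $N(S)$, we find exactly which values $N(T)$ can take, for every $T>S$. The upper bound comes from Harper's vertex-isoperimetric inequality, and we construct classes which attain it at all heights at once. This leads to a complete list of the eventual behaviors of $N$ for Littlestone classes, indexed by finite sets of integers, and to optimal lower bounds valid at every height. Finally, we show that a complete stable theory has only finitely many functions $N$ in each definable family of classes if and only if it does not have the finite cover property.
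\end{abstract}

\maketitle

In \cite{MM}, Malliaris and Moran propose that in the setting of online learning, algorithms take over the role which types have in model theory. Their evidence is a dynamic Sauer-Shelah-Perles (SSP) lemma, extending one of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}: the number $N_\mch(T)$ of algorithms needed to simulate a class $\mch$ on trees of height $T$ is at most $\binom{T}{\leq d}$ when $\ldim(\mch)=d$, and is $2^T$ when the dimension is infinite. They ask what further meaning such lemmas have for model theory \cite[\S 7, problem 4]{MM}.

The algorithms in their proof are indexed by the subsets of $[T]=\{1,\dots,T\}$ of size at most $d$, that is, by a Hamming ball. We shall see that the exact form of the lemma is obtained by passing from balls to the other extremal sets in Harper's isoperimetric theorem. Order the finite sets of positive integers first by size and then lexicographically, call this order $\prec$, and let
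\[ P_F(T)=|\{A\subseteq [T] : A\prec F\}|. \]
For example, $P_{[d+1]}(T)=\binom{T}{\leq d}$. As $F$ runs through the subsets of $[S]$, the number $P_F(S)$ runs through $0,\dots,2^S-1$. We prove three things.

\begin{enumerate}
\item The main result: Theorems \ref{t:upper} and \ref{t:examples}. If $F\subseteq[S]$ and $N_\mch(S)\leq P_F(S)$, then $N_\mch(T)\leq P_F(T)$ for all $T\geq S$. For every $F$ there is a class with $N_\mch(T)=P_F(T)$ for all $T$.

The dynamic SSP lemma is the case $F=[S]$, which says what follows from $N_\mch(S)\leq 2^S-1$. Here each of the $2^S$ possible bounds on $N_\mch(S)$ gets its own best possible lemma.

\smallskip
\item Theorem \ref{t:classify}. Each nonempty Littlestone class has a unique \emph{signature} $F$ such that $N_\mch(T)\geq P_F(T)$ for every $T$, with equality for large $T$. The signatures of classes of dimension at most $d$ are exactly $[d+1]$ and the nonempty sets of size at most $d$.

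So the list of eventual behaviors is known down to the constant term, and the behavior at infinity imposes an optimal lower bound at each finite height.

\smallskip
\item Theorem \ref{t:fcp}. A complete stable theory has the finite cover property if and only if some definable family of classes has infinitely many signatures, if and only if some such family has infinitely many functions $N_\mch$.

Thus the count of algorithms, which was known to detect stability, also detects a second dividing line.
\end{enumerate}

\section{Introduction}

The function $N_\mch$ has relatives in three subjects, and we take them in turn. Definitions are in \S\ref{s:prior}.

\subsection{Context from combinatorics}
For the ordinary shatter function $\pi_\mch$ of VC theory, it is an old problem to say how a single value restricts the later ones. Bollob\'as and Radcliffe \cite{BR} obtained partial results, and Bukh and Goaoc \cite{BG} estimated the resulting growth rates and refuted a conjecture of Bondy and Hajnal. Our main result is an exact solution of the corresponding problem for trees. The same statement is false for $\pi_\mch$. If $\mch$ consists of the sets having at most one point in each of two disjoint infinite sets, then $\pi_\mch(3)=6=P_{\{2,3\}}(3)$, but $\pi_\mch$ grows quadratically while $P_{\{2,3\}}(T)=2T$ for $T\geq 3$.

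A closer analogue is Macaulay's theorem \cite{Mac}, which bounds each value of a Hilbert function in terms of the one before, with lexicographic ideals as the extremal examples. It yields a classification of Hilbert polynomials, and these are well ordered by eventual domination (see also Sit \cite{Sit}). In \S\ref{s:classify} we follow this classical route from a growth bound to a classification. The numerical bounds and the polynomials are different from Macaulay's, and the combinatorial input is Harper's theorem \cite{Harper}.

\subsection{Context from online learning}
A dynamic set, or expert, reads points $x_1,x_2,\dots$ and labels each before it sees the next. Covering a class by few experts is the step in \cite{BPS} which reduces agnostic online learning to prediction with expert advice. The experts there and in \cite{MM} are variants of Littlestone's standard optimal algorithm \cite{Lit}, and their number depends on the class only through its dimension.

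The optimal number can be much smaller, and our results let one finite count certify this. Suppose $N_\mch(10)\leq 60$. The inequality $2^d\leq 60$ and the dynamic SSP lemma give a bound of degree five. Since $60=P_{\{1,2,7\}}(10)$, in fact $N_\mch(T)\leq\binom{T}{\leq2}+4$ for all $T\geq10$, and there is a class for which this is an equality.

\subsection{Context from model theory}
Littlestone classes correspond to stable formulas, as Chase and Freitag pointed out \cite{CF}. The closest earlier work to ours is that of Bhaskar \cite{Bha}, whose \emph{thicket shatter function} coincides with $N_\mch$ (Claim \ref{c:thicket}). He proved the bound $\binom{T}{\leq d}$ for it, and identified its exponent of growth with Shelah's local $\omega$-rank. In particular this exponent is an integer, a fact he credits independently to Freitag and Mubayi. In our terms the exponent is the size of the signature minus one. Theorem \ref{t:classify} describes the possibilities for all the remaining terms.

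The finite cover property was introduced by Keisler \cite{Kei}. For stable theories, Shelah characterized its absence in several ways, including by definability of local ranks \cite[II.4.4]{She}. Theorem \ref{t:fcp} extends this kind of definability from the exponent to the entire function $N_\mch$.

\section{Prior results and the simplicial order}\label{s:prior}

\begin{conv}
A \emph{class} is a set $\mch$, possibly empty, of functions from a nonempty set $X$ to $\{0,1\}$. Put $\mch_{x,y}=\{h\in\mch:h(x)=y\}$. A \emph{tree of height $T$} is a complete binary tree with $2^T$ branches whose internal nodes carry elements of $X$, which we call \emph{queries}. A branch consists of rounds $1,\dots,T$, each with a query and an answer in $\{0,1\}$. It is \emph{realized} by $h$ if each answer is the value of $h$ at the query. The dimension $\ldim(\mch)$ is the supremum of the heights of trees all of whose branches are realized in $\mch$. The class is \emph{Littlestone} if these heights are bounded.
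\end{conv}

\begin{definition}
A \emph{dynamic set} is a function from nonempty finite sequences in $X$ to $\{0,1\}$. In any tree it follows one branch, by answering with its value on the sequence of queries seen so far. Let $N_\mch(T)$ be the least size of a family of dynamic sets such that, in every tree of height $T$, every branch realized in $\mch$ is followed by a member of the family.
\end{definition}

\begin{fact}[\cite{MM}, Theorem 5.1; see also \cite{BPS}]\label{f:ssp}
If $\ldim(\mch)\leq d$, then $N_\mch(T)\leq\binom{T}{\leq d}$ for all $T$.
\end{fact}

Let $\rho_\mch(T)$ be the largest number of branches realized by $\mch$ in one tree of height $T$. This is the thicket shatter function of \cite{Bha}, and the tree shattering coefficient of Zhang and Chaudhuri \cite{ZC}. The next claim is routine and we do not regard it as new.

\begin{claim}\label{c:thicket}
$N_\mch=\rho_\mch$. In particular $N_\mch(0)$ is $1$ if $\mch\neq\emptyset$ and $0$ otherwise, and
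\begin{equation}\label{e:rec}
N_\mch(T+1)=\max_{x\in X}\bigl(N_{\mch_{x,0}}(T)+N_{\mch_{x,1}}(T)\bigr).
\end{equation}
Moreover $N_\mch$ is monotone in $\mch$, and $N_\mch(T)\leq N_\mch(T+1)\leq 2N_\mch(T)$.
\end{claim}

\begin{proof}
The listed properties are immediate for $\rho$. As a dynamic set follows only one branch, $N_\mch\geq\rho_\mch$. We prove the converse by induction on the height, height $0$ being clear. Let $n=\rho_\mch(T+1)$. For each $x$, optimal families for $\mch_{x,0}$ and $\mch_{x,1}$ at height $T$ have at most $n$ members in total, so we may assign distinct indices in $[n]$ to these members. Define the $i$-th dynamic set as follows. If the first query is $x$ and $i$ is assigned to a member of the family for $\mch_{x,y}$, it answers $y$ and then runs that member on the remaining queries. If $i$ is unassigned it always answers $0$. These $n$ dynamic sets suffice at height $T+1$.
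\end{proof}

\begin{definition}
For distinct finite sets $A,B$ of positive integers, write $A\prec B$ if $|A|<|B|$, or if $|A|=|B|$ and the increasing enumeration of $A$ is lexicographically smaller than that of $B$. This is the \emph{simplicial order}; it is a well-order. Let $A^-$ be $A$ without its largest element, with $\emptyset^-=\emptyset$. Note that $A\preceq B$ implies $A^-\preceq B^-$.
\end{definition}

\begin{claim}\label{c:poly}
Let $F=\{f_1<\dots<f_k\}$ with $k\geq1$, put $f_0=0$, and let $T\geq f_k$. Then
\begin{align}
P_F(T)&=\binom{T}{\leq k-1}+\sum_{j=1}^k\ \sum_{f_{j-1}<a<f_j}\binom{T-a}{k-j},\label{e:formula}\\
P_F(T+1)&=P_F(T)+P_{F^-}(T).\label{e:pascal}
\end{align}
So for $T\geq f_k$, $P_F(T)$ is a polynomial in $T$ with leading term $f_1T^{k-1}/(k-1)!$.
\end{claim}

\begin{proof}
For \eqref{e:formula}, sort the $k$-element sets $A\prec F$ by the first position $j$ at which they differ from $F$ and by their entry $a$ in that position. For \eqref{e:pascal}, observe that for $A\subseteq[T]$ we have $A\cup\{T+1\}\prec F$ if and only if $A\prec F^-$, because $T+1>f_k$.
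\end{proof}

For $\mathcal{A}\subseteq\mcp([t])$, let $\Gamma(\mathcal{A})$ be the family of subsets of $[t]$ at Hamming distance at most one from some member of $\mathcal{A}$. For $0\leq k\leq 2^t$, let $I_t(k)$ consist of the first $k$ subsets of $[t]$ in the simplicial order, and put $b_t(k)=|\Gamma(I_t(k))|$. This is nondecreasing in $k$. The $\prec$-least set within distance one of $A$ is $A^-$, so
\begin{equation}\label{e:nbhd}
\Gamma(I_t(k))=\{A\subseteq[t]:A^-\in I_t(k)\}.
\end{equation}
In particular $\Gamma(I_t(k))$ is again an initial segment of $\mcp([t])$.

\begin{fact}[Harper \cite{Harper}; see \cite{Bol}, \S 16]\label{f:harper}
If $\mathcal{A}\subseteq\mcp([t])$, then $|\Gamma(\mathcal{A})|\geq b_t(|\mathcal{A}|)$.
\end{fact}

\section{Upper bounds via isoperimetry}\label{s:upper}

Here is the first half of the main result.

\begin{theorem}\label{t:upper}
Let $\mch$ be any class, let $F\subseteq[S]$, and suppose $N_\mch(S)\leq P_F(S)$. Then $N_\mch(T)\leq P_F(T)$ for every $T\geq S$.
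\end{theorem}

It rests on the following inequality: if one more round calls for $k$ more algorithms, then the number already needed is at least the least size of the neighborhood of $k$ points of the cube.

\begin{theorem}\label{t:key}
For every class $\mch$ and every $t\geq0$,
\[ N_\mch(t)\ \geq\ b_t\bigl(N_\mch(t+1)-N_\mch(t)\bigr). \]
\end{theorem}

By Claim \ref{c:thicket} the argument of $b_t$ lies between $0$ and $N_\mch(t)\leq2^t$, so the statement makes sense. We first explain how it is used.

\begin{proof}[Proof of Theorem \ref{t:upper} from Theorem \ref{t:key}]
If $F=\emptyset$ then $\mch$ is empty, so assume $F\neq\emptyset$. Suppose that $t\geq S$ and $N_\mch(t)\leq P_F(t)$, and let $k=N_\mch(t+1)-N_\mch(t)$. If $k>P_{F^-}(t)$, then $F^-\in I_t(k)$. By \eqref{e:nbhd}, the initial segment $\Gamma(I_t(k))$ then contains $F$, so $N_\mch(t)\geq b_t(k)>P_F(t)$, a contradiction. Hence $k\leq P_{F^-}(t)$, and \eqref{e:pascal} gives $N_\mch(t+1)\leq P_F(t+1)$. The theorem follows by induction on $t$.
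\end{proof}

Harper's theorem enters through a numerical consequence, familiar from its proof by compressions.

\begin{lemma}\label{l:sections}
If $t\geq1$ and $0\leq j_0,j_1\leq2^{t-1}$, then
\[ b_t(j_0+j_1)\leq\max\{b_{t-1}(j_0),j_1\}+\max\{b_{t-1}(j_1),j_0\}. \]
\end{lemma}

\begin{proof}
Let $\mathcal{A}=I_{t-1}(j_0)\cup\{A\cup\{t\}:A\in I_{t-1}(j_1)\}$. The members of $\Gamma(\mathcal{A})$ which omit $t$ form the family $\Gamma(I_{t-1}(j_0))\cup I_{t-1}(j_1)$, where the neighborhood is now taken in $\mcp([t-1])$. This is a union of two initial segments, so its size is the first maximum. In the same way, the number of members containing $t$ is the second maximum. Apply Fact \ref{f:harper} to $\mathcal{A}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:key}]
We use induction on $t$, for all classes at once. Write $k=N_\mch(t+1)-N_\mch(t)$. For $t=0$ we have $b_0(k)=k\leq N_\mch(0)$.

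Let $t\geq1$, and choose $x$ attaining the maximum in \eqref{e:rec} for $N_\mch(t+1)$. For $y\in\{0,1\}$ put
\[ n_y=N_{\mch_{x,y}}(t),\qquad m_y=N_{\mch_{x,y}}(t-1),\qquad k_y=n_y-m_y. \]
Thus $N_\mch(t)=n_0+n_1-k$. There are two ways to make a tree of height $t$ from these data. We may omit the query $x$ and use the tree for one of its two sides. This gives $N_\mch(t)\geq n_{1-y}$, that is,
\begin{equation}\label{e:omit}
n_y\geq k\qquad(y=0,1).
\end{equation}
Or we may keep $x$ and shorten both sides. This gives $N_\mch(t)\geq m_0+m_1$, that is, $k\leq k_0+k_1$. So we can choose integers $0\leq j_y\leq k_y$ with $j_0+j_1=k$.

By the inductive hypothesis for $\mch_{x,y}$,
\[ n_y-j_y\geq m_y\geq b_{t-1}(k_y)\geq b_{t-1}(j_y). \]
By \eqref{e:omit}, also $n_y-j_y\geq j_{1-y}$. Summing over $y$ and using Lemma \ref{l:sections},
\[ N_\mch(t)=\sum_{y}(n_y-j_y)\geq\sum_y\max\{b_{t-1}(j_y),j_{1-y}\}\geq b_t(k).\qedhere \]
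\end{proof}

A special case shows how a saving of one algorithm over Fact \ref{f:ssp} propagates. No assumption on the dimension is needed.

\begin{corollary}\label{c:defect}
Let $1\leq r\leq S$. If $N_\mch(S)<\binom{S}{\leq r}$, then for all $T\geq S$,
\[ N_\mch(T)\leq\binom{T}{\leq r}-\binom{T-S+r}{r}. \]
The right side is a polynomial in $T$ of degree $r-1$.
\end{corollary}

\begin{proof}
Take $F=\{S-r+1,\dots,S\}$. The sets of size at most $r$ which do not precede $F$ are the $r$-element sets with minimum at least $S-r+1$. So the right side is $P_F(T)$, and $P_F(S)=\binom{S}{\leq r}-1$.
\end{proof}

\section{Extremal classes via initial parts}\label{s:examples}

We now show that no case of Theorem \ref{t:upper} can be improved.

\begin{theorem}\label{t:examples}
For every finite set $F$ of positive integers there is a class $\mch_F$ on a countable domain such that $N_{\mch_F}(T)=P_F(T)$ for all $T\geq0$.
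\end{theorem}

\begin{definition}
Let $X$ be the set of nonempty finite sets of positive integers. Say that $u\in X$ is an \emph{initial part} of a finite set $A$ if $u=A\cap[\max u]$. Let $h_A(u)=1$ if $u$ is an initial part of $A$, and $h_A(u)=0$ otherwise. Put
\[ \mch_F=\{h_A:A\prec F\}. \]
The \emph{standard tree} of height $T$ asks, in round $t$, the query $Y\cup\{t\}$, where $Y$ is the set of earlier rounds with answer $1$.
\end{definition}

By induction on the round, $h_A$ answers $1$ in the standard tree exactly in the rounds of $A\cap[T]$. So this tree separates the functions $h_A$ with $A\subseteq[T]$. The work is in showing that no other tree does better. We shall code each realized branch by a set of rounds, and then find a single permutation of the rounds which moves all the codes below $F$.

\begin{proof}[Proof of Theorem \ref{t:examples}]
The standard tree gives $N_{\mch_F}(T)\geq P_F(T)$. For the reverse inequality we may assume $F=\{f_1<\dots<f_k\}$ is nonempty; put $f_0=0$. Fix any tree of height $T$.

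\emph{Step 1: coding branches.} For $D\subseteq[T]$ define a branch $\beta(D)$ as follows. In the rounds of $D$ it answers $1$. In any other round it answers $1$ exactly when the query is an initial part of an earlier query with answer $1$.

On a branch realized by $h_A\in\mch_F$, call a round \emph{productive} if the answer is $1$ and the query is not an initial part of any earlier query with answer $1$. Let $D$ be the set of productive rounds. An initial part of an initial part of $A$ is an initial part of $A$, so the branch is $\beta(D)$. Hence distinct realized branches have distinct codes $D$. The queries in productive rounds are initial parts of $A$ of strictly increasing size, so $|D|\leq|A|\leq k$.

\emph{Step 2: the permutation.} We define a partial function $\tau$ from $[f_k]$ to $[T]$ in stages $j=1,\dots,k$. Put $t_0=0$. At stage $j$, given $t_1<\dots<t_{j-1}$, consider the branch $\beta(\{t_1,\dots,t_{j-1}\})$. For $f_{j-1}<a\leq f_j$, let $\tau(a)$ be the first round after $t_{j-1}$ in which this branch meets the query $\{f_1,\dots,f_{j-1},a\}$, if there is such a round. If $\tau(f_j)$ is defined, put $t_j=\tau(f_j)$ and continue; otherwise stop.

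List $\tau(1),\tau(2),\dots,\tau(f_k)$, skipping undefined values and repetitions, and then list the remaining elements of $[T]$. Let $\pi(t)$ be the position of $t$ in the list. Then $\pi$ is a permutation of $[T]$, depending only on the tree and $F$, and
\begin{equation}\label{e:perm}
\pi(\tau(a))\leq a\quad\text{whenever $\tau(a)$ is defined.}
\end{equation}

\emph{Step 3: every code $D$ satisfies $\pi(D)\prec F$.} This is clear if $|D|<k$. Suppose $D=\{s_1<\dots<s_k\}$ codes the branch of $h_A\in\mch_F$, and put $s_0=0$. Then $A=\{a_1<\dots<a_k\}$, and the query in round $s_i$ is $\{a_1,\dots,a_i\}$. Since $A\prec F$, there is $j$ with $a_i=f_i$ for $i<j$ and $f_{j-1}<a_j<f_j$.

The branch $\beta(D)$ does not meet the query $\{a_1,\dots,a_i\}$ strictly between rounds $s_{i-1}$ and $s_i$, as such a round would be productive. Also $\beta(D)$ and $\beta(\{s_1,\dots,s_{i-1}\})$ give the same answers before round $s_i$, so they meet the same queries up to and including that round. It follows by induction on $i\leq j$ that $s_i=\tau(a_i)$. By \eqref{e:perm}, $\pi(s_i)\leq a_i$ for $i\leq j$. Hence for each $i\leq j$ the $i$-th smallest element of $\pi(D)$ is at most $a_i$. So it is at most $f_i$ for $i<j$, and less than $f_j$ for $i=j$. Thus $\pi(D)\prec F$.

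We have mapped the realized branches injectively into $\{B\subseteq[T]:B\prec F\}$. By Claim \ref{c:thicket}, $N_{\mch_F}(T)\leq P_F(T)$.
\end{proof}

Together, the two halves describe the relation between any two values of $N_\mch$.

\begin{corollary}\label{c:pairs}
Let $S<T$, and let $m,n$ be integers with $1\leq m\leq 2^S$. Put $M=2^T$ if $m=2^S$. Otherwise put $M=P_F(T)$, where $F$ is the subset of $[S]$ with $P_F(S)=m$. There is a class with $N_\mch(S)=m$ and $N_\mch(T)=n$ if and only if $m\leq n\leq M$. The class may be taken to have exactly $n$ members.
\end{corollary}

\begin{proof}
Necessity follows from Claim \ref{c:thicket} and Theorem \ref{t:upper}. For sufficiency when $m<2^S$, choose $n$ sets $A\subseteq[T]$ with $A\prec F$, including the $m$ such sets which lie in $[S]$, and let $\mch$ consist of the corresponding $h_A$. The standard trees give $N_\mch(T)=n$ and $N_\mch(S)\geq m$, and $\mch\subseteq\mch_F$ gives $N_\mch(S)\leq m$. When $m=2^S$, do the same without the condition $A\prec F$.
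\end{proof}

\section{Signatures of Littlestone classes}\label{s:classify}

Theorem \ref{t:upper} may be applied afresh at every height. Each application gives a bound at least as good as the last, and the bounds are well ordered.

\begin{theorem}\label{t:classify}
Let $\mch$ be a nonempty Littlestone class.
\begin{enumerate}
\item There is a unique finite set $F=F(\mch)$, the \emph{signature} of $\mch$, such that $N_\mch(T)=P_F(T)$ for all sufficiently large $T$.
\item For this $F$, $N_\mch(T)\geq P_F(T)$ for every $T\geq0$.
\end{enumerate}
Moreover, the signatures of nonempty classes of dimension at most $d$ are exactly $[d+1]$ and the nonempty sets of size at most $d$.
\end{theorem}

\begin{proof}
Suppose $\ldim(\mch)\leq d$. For $T>d$ we have $1\leq N_\mch(T)<2^T$, so there is a unique nonempty $F_T\subseteq[T]$ with $N_\mch(T)=P_{F_T}(T)$. Theorem \ref{t:upper} gives $P_{F_{T+1}}(T+1)\leq P_{F_T}(T+1)$. Both sets lie in $[T+1]$, so $F_{T+1}\preceq F_T$. Since $\prec$ is a well-order, the sequence $F_T$ is eventually equal to some $F$. Uniqueness holds because $G\prec G'$ implies $P_G(T)<P_{G'}(T)$ as soon as $G\subseteq[T]$. This proves (1).

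For (2), if $T\leq\ldim(\mch)$ then $N_\mch(T)=2^T\geq P_F(T)$. Otherwise, taking $d=\ldim(\mch)$ above, we have $F\preceq F_T$, so $N_\mch(T)=P_{F_T}(T)\geq P_F(T)$.

Finally, $F\preceq F_{d+1}\preceq[d+1]$, and the nonempty sets $\preceq[d+1]$ are those listed. Conversely, if $\emptyset\neq F\preceq[d+1]$, then $N_{\mch_F}(d+1)=P_F(d+1)<2^{d+1}$ by Theorem \ref{t:examples}. So $\mch_F$ has dimension at most $d$, and its signature is $F$.
\end{proof}

We give the empty class the signature $\emptyset$.

\begin{expl}\label{x:small}
A class with exactly $m\geq1$ members has $N_\mch(T)=m$ for large $T$, so its signature is $\{m\}$. For $F=\{a,c\}$ with $a<c$, formula \eqref{e:formula} gives $aT-\binom a2+(c-a)$. Hence, for integers $a\geq1$ and $b$, some class needs exactly $aT+b$ algorithms for all large $T$ if and only if $b>-\binom a2$.
\end{expl}

\begin{corollary}\label{c:lower}
Let $\mch$ be a nonempty class of finite Littlestone dimension $d$.
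\begin{enumerate}
\item Either $N_\mch(T)=\binom{T}{\leq d}$ for every $T$, or $N_\mch(T)=O(T^{d-1})$.
\item There are integers $m\geq1$ and $r\geq0$ with $N_\mch(T)\sim mT^r/r!$, and then for every $T$,
\[ N_\mch(T)\ \geq\ \binom{T}{\leq r+1}-\binom{\max\{T-m+1,0\}}{r+1}. \]
For each $m$ and $r$, some Littlestone class attains this bound at every $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $F(\mch)=[d+1]$, combine Theorem \ref{t:classify}(2) with Fact \ref{f:ssp}. Otherwise $|F(\mch)|\leq d$, and Claim \ref{c:poly} applies. This proves (1). By the same claim, the asymptotic formula in (2) holds with $r+1=|F(\mch)|$ and $m=\min F(\mch)$. Thus $F(\mch)\succeq G$, where $G=\{m,\dots,m+r\}$. The displayed bound is $P_G(T)$, so it follows from Theorem \ref{t:classify}(2), and it is attained by $\mch_G$.
\end{proof}

\begin{disc}\label{d:good}
Nothing was assumed about the domain. In particular the results apply to the $\epsilon$-good trees of \cite[\S 3]{MM}, for any $\epsilon<\frac12$: take the $\epsilon$-good distributions as the domain, and let each hypothesis label a distribution by its majority value. By \cite[\S 3]{MM} this class is Littlestone when $\mch$ is. So $\mch$ has a signature $F_\epsilon(\mch)$ for each such $\epsilon$, and it is nondecreasing in $\epsilon$.
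\end{disc}

\section{Signatures and the finite cover property}\label{s:fcp}

In this section we let the class vary with a parameter.

\begin{conv}
Fix a complete stable theory and a sufficiently saturated model $\mathbb{M}$. Variables may be tuples, and ``definable'' means without parameters. A \emph{definable family} is given by formulas $\varphi(x,y,z)$ and $\psi(y,z)$. Its member at $a\in\mathbb{M}^{|z|}$ is the class $\mch_a$, on the domain $\mathbb{M}^{|x|}$, of characteristic functions of the sets $\varphi(\mathbb{M},b,a)$ with $\models\psi(b,a)$. By stability every $\mch_a$ is Littlestone \cite[II.2.2]{She}.

The theory \emph{does not have the finite cover property} if for each formula $\chi(x,w)$ there is $m$ such that a finite set of instances $\chi(x,c)$ is consistent whenever all its subsets of size at most $m$ are.
\end{conv}

\begin{theorem}\label{t:fcp}
For a complete stable theory, the following are equivalent.
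\begin{enumerate}
\item The theory does not have the finite cover property.
\item In each definable family only finitely many functions $N_{\mch_a}$ occur, and each occurs on a definable set of parameters $a$.
\item In each definable family only finitely many signatures occur.
\end{enumerate}
\end{theorem}

We shall use two results of Shelah.

\begin{fact}[\cite{She}, II \S 2 and II.4.4]\label{f:shelah}
In a stable theory:
\begin{enumerate}
\item For each formula $\theta(u,w)$ there is $k$ such that, for every indiscernible sequence $(u^i)_{i<\omega}$ and every $c$, the formula $\theta(u^i,c)$ holds for at most $k$ indices or fails for at most $k$ indices.
\item If the finite cover property holds, there is a formula $E(x,y,z)$ such that for every $n$, some $E(x,y,a)$ is an equivalence relation with finitely many, but at least $n$, classes.
\end{enumerate}
\end{fact}

Each single value $N_{\mch_a}(T)$ depends definably on $a$. The difficulty is to control all heights at once, and for this it helps to remember the trees as well as their sizes.

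\begin{definition}
A \emph{shape} is either a leaf $\bullet$ or an ordered pair $\langle\sigma,\tau\rangle$ of shapes. Let $\leq$ be the least partial order on shapes such that $\sigma,\tau\leq\langle\sigma,\tau\rangle$ and pairing is monotone in each argument. A class \emph{realizes} $\bullet$ if it is nonempty. It realizes $\langle\sigma,\tau\rangle$ if, for some $x$, $\mch_{x,0}$ realizes $\sigma$ and $\mch_{x,1}$ realizes $\tau$. Write $\Sh(\mch)$ for the set of shapes realized by $\mch$.
\end{definition}

The following are immediate by induction. The set $\Sh(\mch)$ grows with $\mch$ and is a downset, that is, closed downwards. Each of its members is realized by a finite subclass. If $\mch$ is Littlestone, $\Sh(\mch)$ is \emph{proper}: it is not the set of all shapes. In a definable family, realizing a given shape is a definable condition on the parameter. Finally, by \eqref{e:rec}, for nonempty $\mch$ the number $N_\mch(T)$ is the largest number of leaves of a shape of height at most $T$ in $\Sh(\mch)$.

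An \emph{ideal} is a nonempty downset in which any two elements have an upper bound. We write $\down Z$ for the downward closure of $Z$.

\begin{fact}[Higman \cite{Hig}, Kruskal \cite{Kru}]\label{f:wqo}
The shapes are well-quasi-ordered by $\leq$, and hence so are pairs of shapes under the product order.
\end{fact}

We use the standard consequences. In either order there is no infinite strictly decreasing chain of downsets, each downset is a finite union of ideals, and the complement of a downset has finitely many minimal elements. An ideal of pairs is a product of two ideals. An ideal which is a finite union of downsets equals one of them. The next lemma is a form of the known description of ideals of trees, see Goubault-Larrecq and Schmitz \cite{GS}; we include a proof.

Given ideals $K,A_1,\dots,A_p$ and bits $s_1,\dots,s_p$, a \emph{comb over $K$} is a shape obtained from a member of $K$ by finitely many steps of the following kind: choose $l$ and $\sigma\in A_l$, and replace the current shape $\tau$ by $\langle\sigma,\tau\rangle$ if $s_l=0$, or by $\langle\tau,\sigma\rangle$ if $s_l=1$.

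\begin{lemma}\label{l:ideals}
Let $J\neq\{\bullet\}$ be a proper ideal. Then one of the following holds.
\begin{enumerate}
\item[(a)] $J=\down\{\langle\sigma,\tau\rangle:\sigma\in A,\tau\in B\}$ for some ideals $A,B\subsetneq J$.
\item[(b)] There are $p\geq1$, ideals $K,A_1,\dots,A_p\subsetneq J$ and bits $s_1,\dots,s_p$ such that $J$ is the downward closure of the set of combs over $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the downset $\{(\sigma,\tau):\langle\sigma,\tau\rangle\in J\}$ as a finite union of products $A\times B$ of ideals $A,B\subseteq J$. None is $J\times J$, since $J$ is proper. Form a list of pairs $(A_l,s_l)$ by taking $(A,0)$ for each product $A\times J$ and $(B,1)$ for each product $J\times B$. Each remaining product gives an ideal $\down\{\langle\sigma,\tau\rangle:\sigma\in A,\tau\in B\}\subseteq J$. Call these ideals, together with $\{\bullet\}$, the bases.

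If some base equals $J$, we have (a). Suppose not. Every comb over a base lies in $J$, by the choice of the list. Conversely, by induction on its size, every member of $J$ is a comb over a base. As there are finitely many bases and $J$ is an ideal, $J$ is the downward closure of the combs over a single base $K$. Since $K\neq J$, the list is nonempty.
\end{proof}

\begin{lemma}\label{l:definable}
Suppose the theory does not have the finite cover property. For every proper downset $J$ and every definable family, the set $\{a:J\subseteq\Sh(\mch_a)\}$ is definable.
\end{lemma}

\begin{proof}
We use induction on $J$ under inclusion, for all families at once. If $J$ is not an ideal, it is a finite (possibly empty) union of smaller ideals, and we are done. The case $J=\{\bullet\}$ is clear. Otherwise apply Lemma \ref{l:ideals}.

In case (a), since $A$ and $B$ are directed and $\mathbb{M}$ is saturated, $J\subseteq\Sh(\mch_a)$ if and only if there is $x$ with $A\subseteq\Sh((\mch_a)_{x,0})$ and $B\subseteq\Sh((\mch_a)_{x,1})$. This is definable by the inductive hypothesis, applied to families with parameter $(a,x)$.

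In case (b), say that $h$ \emph{passes} a tuple $u=(x_1,\dots,x_p)$ of queries if $h(x_l)=1-s_l$ for all $l$. For the hypothesis with parameters $(y,z)$ this is a formula $\theta(u,yz)$; let $k$ be given for it by Fact \ref{f:shelah}(1). For $c=(u^0,\dots,u^k)$, let $\mcg_{a,c}$ consist of the members of $\mch_a$ which pass all of $u^0,\dots,u^k$. These classes form a definable family. We claim that $J\subseteq\Sh(\mch_a)$ if and only if, for some $c$, the class $\mcg=\mcg_{a,c}$ satisfies:
\begin{enumerate}
\item[(i)] $K\subseteq\Sh(\mcg)$;
\item[(ii)] for each $l$ and each finite $W\subseteq\mcg$, there is $x$ such that $W\subseteq\mcg_{x,1-s_l}$ and $A_l\subseteq\Sh(\mcg_{x,s_l})$.
\end{enumerate}

Suppose (i) and (ii) hold. If $\mcg$ realizes $\tau$, then so does some finite $W\subseteq\mcg$, and (ii) shows that $\mcg$ realizes every shape obtained from $\tau$ by one step. Starting from (i), we see that $\mcg$ realizes every comb over $K$. So $J\subseteq\Sh(\mch_a)$.

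Conversely, suppose $J\subseteq\Sh(\mch_a)$. Consider the following first-order conditions over $a$ on a sequence of tuples $u^i=(x^i_1,\dots,x^i_p)$, $i<\omega$. Whenever $i_1<\dots<i_n<i$, the members of $\mch_a$ which pass $u^{i_1},\dots,u^{i_n}$ realize every shape in $K$; and for each $l$, those among them with $h(x^i_l)=s_l$ realize every shape in $A_l$.

These conditions are finitely satisfiable. Indeed, finitely many of them involve only indices below some $q$, and by directedness we may assume that they involve just one shape $\tau\in K$ and one shape $\sigma_l\in A_l$ for each $l$. The class $\mch_a$ realizes the comb which, read from the root, has side shapes $\sigma_1,\dots,\sigma_p$ (on sides $s_1,\dots,s_p$) repeated $q$ times, and ends in $\tau$. The $pq$ queries along its spine, in blocks of $p$, are as required.

The conditions are preserved by passing to subsequences. So by Ramsey's theorem and compactness, some indiscernible sequence satisfies them all. Let $c$ consist of its first $k+1$ terms. Then (i) holds. Every $h\in\mcg_{a,c}$ passes $k+1$ terms, and therefore fails to pass at most $k$. Given a finite $W\subseteq\mcg_{a,c}$, we can thus find $i>k$ such that all of $W$ passes $u^i$, and $x=x^i_l$ witnesses (ii). This proves the claim.

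It remains to see that (i) and (ii) are definable conditions on $(a,c)$. For (i) this is the inductive hypothesis. Also by induction, $A_l\subseteq\Sh((\mcg_{a,c})_{x,s_l})$ is expressed by a formula $\eta_l(x,a,c)$. Apply the absence of the finite cover property to the formula in $x$, with parameters $(y,z,w)$, which says that $\eta_l(x,z,w)$ holds and $\varphi(x,y,z)$ has truth value $1-s_l$. We obtain $m$, independent of $(a,c)$, such that (ii) need only be checked for $|W|\leq m$. In that form it is first-order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fcp}]
Assume (1), and fix a definable family. For a proper downset $J$, the condition $\Sh(\mch_a)\subseteq J$ says that $\mch_a$ realizes none of the finitely many minimal shapes outside $J$, so it is definable. With Lemma \ref{l:definable}, the set $\{a:\Sh(\mch_a)=J\}$ is definable. As $J$ varies, these sets partition $\mathbb{M}^{|z|}$, so by compactness only finitely many are nonempty. Since $\Sh(\mch_a)$ determines $N_{\mch_a}$, we have (2).

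Clearly (2) implies (3). If (1) fails, take for $\varphi$ the formula $E$ of Fact \ref{f:shelah}(2), and for $\psi$ the formula $y=y$. This family contains arbitrarily large finite classes. By Example \ref{x:small} it has infinitely many signatures, so (3) fails.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Corollary \ref{c:pairs} describes all pairs of values of $N_\mch$, and Theorem \ref{t:classify} all tails. Which entire sequences occur? One might guess that the first differences obey the law of Theorem \ref{t:upper} as well, but they do not. Take ten hypotheses, and as queries (viewed as sets of hypotheses) take all singletons, four disjoint pairs, and one triple meeting three of the pairs. Then $N_\mch(0),\dots,N_\mch(5)$ are $1,2,4,7,8,10$. (Nine branches at height four would require the triple and two pairs disjoint from it.)

\item Which signatures occur for natural families, such as the points of a projective variety with hyperplanes as queries? Is there an explicit bound, in algebraically closed fields, for the finite number in Theorem \ref{t:fcp}(2)?

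\item Which nondecreasing functions $\epsilon\mapsto F_\epsilon(\mch)$ arise as in Discussion \ref{d:good}?

\item What replaces the simplicial order for classes with more than two labels?
\end{enumerate}

\end{document}
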